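# Shared Evading Maneuvers of Order-Optimal Range for Fixed-Wing Collision Avoidance Without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far fixed-wing unmanned aerial vehicles (UAVs) must sense if arbitrarily many of them are to avoid collisions without exchanging messages. The vehicles are identical, cooperative and undisturbed. They directly command a bounded speed, turn rate and climb rate, and their minimum turning radius $r$ is at least the safety distance $D_s$. The known barrier function construction needs a sensing radius of about $4r+D_s$. Given a common clock and coordinate frame, we construct an evading maneuver of range $O(r^{2/11}D_s^{9/11})$, meaning that two evading vehicles this far apart never lose separation. Any number of vehicles that start in the resulting safe set then stay safe using only a one-bit proximity sensor whose radius is this range plus a sampling margin. The exponent $2/11$ is optimal among maneuvers that do not depend on other vehicles, and even centralized control needs an initial separation of order $r^{1/6}D_s^{5/6}$. Constants depend only on ratios of the speed and climb limits. The guarantees concern safety and do not include arrival at goals.

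## I. INTRODUCTION

A fixed-wing UAV cannot stop, and its turning radius is usually much larger than the distance it must keep from other aircraft. A collision avoidance system that reacts to everything within a few turning radii therefore needs long-range sensors and often interrupts the mission. This paper shows that a much shorter range suffices, however many vehicles share the airspace.

Control barrier functions [2] certify that a set of states can be kept invariant. They can be built by predicting the motion under a backup controller [3, 4]. Squires, Pierpaoli, Konda, Coogan and Egerstedt [1] applied such a construction to fixed-wing fleets. They showed that pairwise barrier functions built from one shared Lipschitz evading maneuver can be enforced together without communicating inputs. Their theorem assumes that every vehicle senses every other one.

The same authors later treated limited sensing [5]. Using a circling maneuver, they showed that a radius slightly above $4r+D_s$ suffices. They also showed that their method gives no finite radius for straight flight. To our knowledge, this is the best published guarantee for the model. Other approaches also confine the fallback motion to a bounded region. The roundabout policy [6] reserves a disc containing a turning circle. R3R [7] communicates plans that stay in a ball, whose radius must be at least $r$ for an aircraft. The contingency controller of [8] needs no communication, but its sensing range covers a maneuver that ends at rest.

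Several known ideas enter our arguments. Assigning altitudes by heading is an established way to reduce conflict rates [9], and synchronized moving slots appear in rhythmic traffic control [10]. Overriding an input only near the boundary of a safe set is classical [11], as are topological obstructions to continuous feedback [12, 13]. Our main lower bound uses Córdoba's method for estimating a union of thin strips [14].

For the kinematic model of [1], this paper makes four contributions. First, it shows that Lipschitz maneuvers cannot have range below $2r+D_s$, and it composes safety constraints without any smoothness assumption. Second, it gives a memoryless maneuver of range $O(r^{1/3}D_s^{2/3})$ that uses only an altimeter and a compass. Third, as the main result, it gives a maneuver of range $O(r^{2/11}D_s^{9/11})$ that also uses position, a common clock and private memory. Fourth, it proves that $2/11$ is optimal among maneuvers that ignore other vehicles, that $1/3$ is optimal if they also ignore horizontal position, and that no controller can go below $1/6$.

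Section II fixes the model and Section III treats composition. Section IV constructs the maneuvers, and Section V proves the lower bounds. Section VI gives a numerical example, and Section VII concludes.

## II. BARRIER FUNCTIONS BACKGROUND

Each of $k$ vehicles has a state $x=(p,\theta)$, with $p=(p_x,p_y,p_z)$, and the dynamics of [1]:

$$\dot p=(v\cos\theta,\ v\sin\theta,\ \zeta),\qquad \dot\theta=\omega. \tag{1}$$

Admissible inputs are measurable and satisfy $v\in[v_{\min},v_{\max}]$, $|\omega|\le\omega_{\max}$ and $|\zeta|\le\zeta_{\max}$. Throughout, $0<v_{\min}<v_{\max}$, $\zeta_{\max}>0$ and $\omega_{\max}>0$. We write

$$r=v_{\min}/\omega_{\max},\qquad V=(v_{\max}^2+\zeta_{\max}^2)^{1/2},$$

and assume $r\ge D_s>0$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $v_{\max}/v_{\min}$ and $\zeta_{\max}/v_{\min}$.

Let $\mathbf e_\theta=(\cos\theta,\sin\theta)$. A ground track has curvature at most $1/r$. Hence, after horizontal arc length $l$ from an initial heading $\theta$,

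$$\|\text{horizontal displacement}-l\,\mathbf e_\theta\|\le l^2/(2r). \tag{2}$$

**Definition 1.** A *shared evading maneuver* $\Gamma$ assigns to each start time $s\ge0$ and state $x$ an admissible trajectory $\Gamma_{s,x}$ on $[s,\infty)$ that starts at $x$. These are the *evasive trajectories*, and $p_{s,x}$ denotes their position.

Thus an evading vehicle ignores the others, as it does in both example maneuvers of [1]. No continuity in $(s,x)$ is required. Following [1], the barrier function and safe set are

$$h(x,x')=\inf_{t\ge0}\|p_{0,x}(t)-p_{0,x'}(t)\|-D_s,\qquad \mathcal C_\cap=\{(x_1,\dots,x_k):h(x_i,x_j)\ge0\text{ for all }i\ne j\}.$$

Theorem 4 of [1] assumes that the pairwise functions are continuously differentiable barrier functions generated by a locally Lipschitz feedback. It gives each vehicle an input set, nonempty on $\mathcal C_\cap$, such that independent choices satisfy all barrier inequalities. These sets are computed from the states of all vehicles. The next definition measures how much of that information is needed.

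**Definition 2.** $\Gamma$ has *range* $R$ if any two evasive trajectories that are at least $R$ apart at some time are at least $D_s$ apart from then on. Their start times may differ.

In this case $R\ge D_s$, and $\mathcal C_\cap$ contains every state whose pairwise distances are at least $R$.

## III. COMPOSITION OF SAFETY CONSTRAINTS WITH LIMITED SENSING

### A. Motivating Example

Consider two vehicles approaching head-on. They could avoid each other quickly by changing altitude, but they must decide which one passes above. A continuous feedback cannot always make this decision, even if it depends on both states.

**Proposition 1.** *Let two vehicles use an admissible, locally Lipschitz feedback defined on their whole joint state space. For each $d\in[0,D_s)$ there is an initial state, with the vehicles at least $2r+d$ apart, from which they reach distance $d$.*

*Proof.* Fix the initial headings $0$ and $\pi$, and let $T=\pi/(2\omega_{\max})$. The initial positions $P\in\mathbb R^6$ are carried at time $T$ to $P+F(P)$, where $F$ is continuous and bounded. By Brouwer's theorem, $P\mapsto P_*-F(P)$ has a fixed point for each $P_*$. We can therefore choose $P$ so that $p_1(T)=0$ and $p_2(T)=(d,0,0)$. Each vehicle has advanced along its initial heading by at least $\int_0^T v_{\min}\cos(\omega_{\max}t)\,dt=r$. Hence $p_{1,x}(0)\le-r$ and $p_{2,x}(0)\ge d+r$. ∎

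So the range of such a feedback is at least $2r+D_s$. To do better we need a composition theorem for discontinuous maneuvers.

### B. Sufficient Conditions for Joint Safety

At each time a vehicle is either *free* or *evading*. Its mode is constant on intervals of the form $[t,t')$ and changes finitely often in bounded time. A free vehicle applies an arbitrary admissible nominal input. A vehicle that begins to evade at time $s$ follows $\Gamma_{s,x(s)}$ until it is next free.

The *plan* of an evading vehicle is the trajectory it is following. The plan of a free vehicle at time $t$ is $\Gamma_{t,x(t)}$. Let $h_{ij}(t)$ be the infimum over $[t,\infty)$ of the distance between the current plans of vehicles $i$ and $j$, minus $D_s$.

Let $\mathcal Z$ consist of the triples $(t,x,x')$ for which two evasive trajectories pass through $x$ and $x'$ at time $t$ and are closer than $D_s$ then or later. A *trigger set* is a closed set $\mathcal T$ of triples, with $t\ge0$, that contains $\mathcal Z$ in its relative interior.

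**Theorem 1.** *Let $\Gamma$ be a shared evading maneuver and $\mathcal T$ a trigger set. Suppose the fleet starts in $\mathcal C_\cap$, and distinct vehicles $i,j$ both evade whenever $(t,x_i(t),x_j(t))\in\mathcal T$. Then $h_{ij}(t)\ge0$, and hence $\|p_i(t)-p_j(t)\|\ge D_s$, for all $i\ne j$ and $t\ge0$.*

*Proof.* Suppose $h_{ij}(t)<0$. Then the triple of this pair lies in $\mathcal Z$ at time $t$. Let $t_0$ be the least time such that it lies in $\mathcal T$ throughout $[t_0,t]$. Both vehicles evade on this interval, so their plans do not change, and $h_{ij}(t_0)\le h_{ij}(t)<0$. The triple at $t_0$ is therefore in $\mathcal Z$, which is interior to $\mathcal T$. Minimality forces $t_0=0$. But $h_{ij}(0)=h(x_i(0),x_j(0))\ge0$. ∎

*Remark 1.* For a time-invariant feedback maneuver, $h_{ij}(t)=h(x_i(t),x_j(t))$. Theorem 1 then says that $\mathcal C_\cap$ is forward invariant, and $\mathcal T$ can be an arbitrarily thin closed neighborhood of $\{h<0\}$. Only the sensor below requires a larger trigger set.

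### C. Control Calculation with One Bit of Sensing

**Corollary 1.** *Let $\Gamma$ have range $R$. Let each vehicle read a sensor at its own discrete sequence of times, starting at $0$, with gaps at most $\Delta$. The sensor reports whether any other vehicle is within $R+2V\Delta$. Until the next reading, the vehicle evades if the report is positive and is free otherwise. Then any fleet that starts in $\mathcal C_\cap$ keeps all pairwise distances at least $D_s$ for all time.*

*Proof.* By Definition 2, $\mathcal T=\{\|p-p'\|\le R\}$ is a trigger set. If two vehicles are within $R$, they were within $R+2V\Delta$ at the latest reading of each, so both are evading. Apply Theorem 1. ∎

As in [5], a vehicle that detects nobody may use any admissible input.

## IV. EVADING MANEUVER CONSTRUCTION

### A. A Maneuver Using Altitude and Heading

Fix an integer $M\ge2$. For $n\in\mathbb Z$, layer $n$ has altitude $nD_s$ and heading $2\pi n/M$. Assign a vehicle to the unique layer for which its heading error lies in $[-\pi/M,\pi/M)$ and its altitude error lies in $[-MD_s/2,MD_s/2)$. The vehicle flies at $v_{\min}$ and reduces each error at the maximum rate until that error vanishes. The assignment does not change along the motion, so this is a memoryless, time-invariant feedback.

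**Proposition 2.** *Let $T=MD_s/(2\zeta_{\max})$ and $y_+=\max(y,0)$. The layer maneuver has range*

$$R_M=D_s+MD_s\sqrt{1+v_{\min}^2/\zeta_{\max}^2}+r\left(\pi/M-\omega_{\max}T\right)_+^2. \tag{3}$$

*For $M=\max\{2,\lceil(r/D_s)^{1/3}\rceil\}$, this is $O(r^{1/3}D_s^{2/3})$.*

*Proof.* By time invariance it suffices to show that two trajectories started at time $0$, and closer than $D_s$ at time $t$, began closer than $R_M$. On $[0,T]$ their relative displacement is at most $2T(v_{\min}^2+\zeta_{\max}^2)^{1/2}$, which is the second term of (3). If $t>T$, both have reached their layers, and these must be the same layer. At any time $\tau\ge T$ their relative speed is then at most $2v_{\min}(\pi/M-\omega_{\max}\tau)_+$. Integrating over $[T,\infty)$ gives the third term. ∎

### B. A Maneuver of Order-Optimal Range

**Theorem 2 (main result).** *For the model of Section II there is a shared evading maneuver, using a common clock and coordinate frame, with range*

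$$R\le C\,r^{2/11}D_s^{9/11}.$$

*For any number of vehicles and any nominal inputs, the rule of Corollary 1 with this maneuver respects the actuator limits and keeps every pair at least $D_s$ apart for all time. This holds from every initial state in $\mathcal C_\cap$, and in particular whenever the vehicles start pairwise at least $R$ apart.*

We first describe the idea, with $D_s=1$ and $r\approx m^{22}$. In time $m^{12}$ a vehicle can shift sideways by $m^2$, which lets it join one of a discrete family of straight lines. Meanwhile it waits in one of about $m^8$ lanes, selected by its heading. Two vehicles in one lane drift only $m^4$ relative to each other during this wait. Lanes are distinguished by altitude and along-track position, so they fit in a square of side about $m^4$. Once the vehicles are on their lines, a fixed timetable lets them pass each other.

*Proof.* By Corollary 1, only the maneuver and its range need to be established. Choose units with $D_s=1$ and $(v_{\min}+v_{\max})/2=1$. Fix a constant $\epsilon\in(0,1/4]$ with

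$$\epsilon\le\zeta_{\max},\qquad 1-\epsilon\ge v_{\min},\qquad (1+\epsilon)\sqrt{1+4\epsilon^2}\le v_{\max}.$$

Fix an integer $S\ge3$ with $\tan(\pi/S)\le\epsilon$. Let $m$ be the least integer satisfying $m\ge m_0$ and $m^{22}\ge20/\omega_{\max}$, where $m_0\ge5$ is a sufficiently large constant. Then $m=O(r^{1/22})$, so it suffices to obtain range $O(m^4)$.

**Step 1: Coordinates.** For each *sector* $\sigma\in\{0,\dots,S-1\}$, let $(X,Y)$ be horizontal coordinates with the $X$ axis at angle $2\pi\sigma/S$. Put $\eta=(X-t,\,p_z)$.

Consider a motion with ground track $Y=f(X)$, where $f$ is $C^1$ and piecewise $C^2$, and $\eta$ is Lipschitz. It is admissible if

$$|f'|\le2\epsilon,\qquad |f''|\le10m^{-22},\qquad \|\dot\eta\|\le\epsilon. \tag{4}$$

Indeed, $\dot X\in[1-\epsilon,1+\epsilon]$, $v=\dot X\sqrt{1+f'^2}$, $|\omega|\le\dot X|f''|\le\omega_{\max}$ and $|\zeta|\le\epsilon$. We may therefore prescribe $f$ and $\eta$ independently.

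**Step 2: Lines.** For $a,b\in\mathbb Z$ and phases $\beta_b\in[0,1)$, define

$$\ell_{a,b}(X)=m^2(a+\beta_b)+b\,m^{-10}X.$$

The *class* of this line is $\lfloor b/m^2\rfloor$ and its *group* is $\lfloor b/m^4\rfloor$. Each group contains $m^2$ classes. Slopes differ by less than $m^{-8}$ within a class and by less than $m^{-6}$ within a group. By Lemma 1 in the Appendix, we can fix the phases so that, for every group and all real $X,Y$,

$$\#\{\ell\text{ in the group}:|\ell(X)-Y|\le3\}\le16m^2. \tag{5}$$

**Step 3: Cells and bays.** In the $\eta$ plane define the *cells*

$$Q_{\mu,\nu}=(13m\mu,\,13m\nu)+[0,12m]^2,\qquad\mu,\nu\in\mathbb Z.$$

Cell $Q_{\mu,\nu}$ serves the sector $\nu\bmod S$ and the unique group $g\in[-m^6/2,m^6/2)$ with

$$g\equiv(\mu\bmod m^3)+m^3\big(\lfloor\nu/S\rfloor\bmod m^3\big)\pmod{m^6}.$$

For any sector and any such group, every point of the plane is within $O(m^4)$ of a cell serving both.

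Tile each cell by $36m^2$ squares of side $2$, and call their centers *bays*. Designate $m^2$ *waiting bays*, one for each class of the cell's group. Designate also two further disjoint *banks*, numbered $0$ and $1$, each with bays numbered $1,\dots,16m^2$.

Join any two bays of a cell by a *route* that goes to a corner of the first square, follows edges of the tiling, and enters the second square. A route can be chosen with length at most $27m$. It stays in the cell and at distance at least $1$ from every bay other than its endpoints.

**Step 4: Timetable.** For each integer $e\ge0$, *epoch* $e$ is the interval $[em^4,(e+1)m^4)$. Divide it into $16m^2$ consecutive half-open *turns* of length $m^2/16$. For $m_0$ large, any route can be traversed at speed $\epsilon$ within one turn.

For a cell $Q=Q_{\mu,\nu}$, put $X_{Q,e}=em^4+13m\mu$. Call two distinct lines of its group adjacent if their values at $X_{Q,e}$ differ by at most $3$. By (5), this countable graph has degree less than $16m^2$. Greedy coloring gives a map $\chi_{Q,e}$ into $\{1,\dots,16m^2\}$ such that

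$$\ell\ne\tilde\ell\ \text{ and }\ \chi_{Q,e}(\ell)=\chi_{Q,e}(\tilde\ell)\quad\Longrightarrow\quad|\ell(X_{Q,e})-\tilde\ell(X_{Q,e})|>3. \tag{6}$$

All choices so far are made in advance and do not depend on the fleet.

**Step 5: The maneuver.** A vehicle that begins to evade at time $s$ selects a sector nearest to its heading. In that sector let it have position $(X_0,Y_0)$ and track slope $\kappa$, so that $|\kappa|\le\epsilon$. Put $b=\lfloor\kappa m^{10}\rfloor$, and choose $a$ so that the line $\ell=\ell_{a,b}$ satisfies

$$d_0:=Y_0-\ell(X_0)\in[0,m^2),\qquad d_1:=\kappa-bm^{-10}\in[0,m^{-10}).$$

The group of $\ell$ lies in $[-m^6/2,m^6/2)$. With $u=(X-X_0)/m^{12}$, the ground track is $f=\ell+\varphi$, where

$$\varphi=d_0(1-3u^2+2u^3)+d_1m^{12}u(1-u)^2\quad(0\le u\le1),\qquad\varphi=0\quad(u\ge1).$$

This track has the correct initial position and heading. Also $|\varphi|\le2m^2$, $|\varphi'|\le3m^{-10}$ and $|\varphi''|\le10m^{-22}$. Thus $f$ satisfies (4) for $m_0$ large.

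The vehicle selects a nearest cell $Q$ serving its sector and the group of $\ell$. It then moves $\eta$ in three stages.

1. *Approach.* Move straight, at speed $\epsilon$, to the waiting bay of $Q$ for the class of $\ell$. This takes time $O(m^4)$, which is less than $2m^{12}$ for $m_0$ large.
2. *Wait.* Rest there until the first epoch that begins at or after time $s+2m^{12}$.
3. *Cruise.* In that epoch and in each later epoch $e$, use turn $\chi_{Q,e}(\ell)$ to follow a route to bay $\chi_{Q,e}(\ell)$ of bank $e\bmod2$. Move at speed $\epsilon$, and rest at all other times.

The whole trajectory satisfies (4), and $\eta$ always stays within $O(m^4)$ of $Q$. During the cruise, $X-X_0\ge2(1-\epsilon)m^{12}\ge m^{12}$, so the vehicle is exactly on its line.

After its approach, say that a vehicle *holds* both endpoints of its route during its turn, and holds the bay where it rests at other times. Two vehicles of one cell whose values of $\eta$ are less than $1$ apart hold a common bay. Indeed, if both are in their turns, they have the same color and hence the same destination. Otherwise one rests at a bay. The other is then within distance less than $1$ of that bay, and holds it by Step 3.

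**Step 6: The range.** Take two evasive trajectories, and mark the quantities of the second with a tilde. Suppose they are less than $1$ apart at time $t$. Let $t_0\le t$ be any time at which both have started. We must show that their distance at $t_0$ is $O(m^4)$.

If either is still approaching at time $t$, then $t-t_0=O(m^4)$. The distance at $t_0$ is then at most $1+2V(t-t_0)=O(m^4)$.

Otherwise both are in their cells. Their altitudes differ by less than $1$, so the cells have the same index $\nu$ and hence the same sector. The vehicles therefore use the same coordinates, and $\|\eta(t)-\tilde\eta(t)\|<1$. It follows that they use the same cell $Q$ and hold a common bay.

Both vehicles always stay within $O(m^4)$ of $Q$, so their $X$ coordinates and altitudes differ by $O(m^4)$ at $t_0$. Put $\delta=\ell-\tilde\ell$. The slopes of the lines are at most $1$ in absolute value, so at any time when both have started,

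$$\big|\,Y-\tilde Y-\delta(X)\,\big|\le|\varphi(X)|+|\tilde\varphi(\tilde X)|+|X-\tilde X|. \tag{7}$$

It therefore remains to show that $|\delta(X(t_0))|=O(m^4)$.

*Suppose the common bay is a waiting bay.* The lines then have the same class, so $|\delta'|<m^{-8}$. A vehicle holds a waiting bay only within time $2m^{12}+2m^4$ of its start, so $|X(t)-X(t_0)|=O(m^{12})$. By (7) at time $t$, we have $|\delta(X(t))|\le4m^2+2$. Hence

$$|\delta(X(t_0))|\le4m^2+2+m^{-8}\,O(m^{12})=O(m^4).$$

*Suppose the common bay is in a bank.* Both vehicles are then cruising, so (7) gives $|\delta(X(t))|<2$. Let $t$ lie in epoch $e$, and let $e'\in\{e-1,e\}$ have the parity of the bank. The number of the common bay equals both $\chi_{Q,e'}(\ell)$ and $\chi_{Q,e'}(\tilde\ell)$. Moreover $|\delta'|<m^{-6}$, and

$$|X(t)-X_{Q,e'}|\le2m^4+12m\le m^6.$$

Thus $|\delta(X_{Q,e'})|<3$. By (6), $\ell=\tilde\ell$, so $\delta=0$.

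In every case the distance at $t_0$ is $O(m^4)=O(r^{2/11})$. Restoring the unit of length completes the proof. ∎

*Remark 2.* During one evasion the heading changes by at most $4m^{-10}=O((D_s/r)^{5/11})$. The maneuver is thus close to straight flight, for which the method of [5] gives no finite range.

## V. LOWER BOUNDS ON THE RANGE

In this section's proofs we use units with $D_s=v_{\min}=1$. The hypothesis of the next theorem holds whenever $\Gamma$ has range $R$.

**Theorem 3.** *Let $\Gamma$ be any shared evading maneuver. If $h(x,x')\ge0$ whenever $\|p-p'\|\ge R$, then $R\ge c\,r^{2/11}D_s^{9/11}$.*

*Proof.* Necessarily $R\ge1$. Put $n=\max\{4,\lceil\sqrt R\rceil\}$ and $L=An^6$, where $A\ge1$ is a constant chosen last. The other constants below do not depend on $A$. Suppose, for a contradiction, that

$$r\ge100L^2/n. \tag{8}$$

We construct many families of evasive trajectories and show that they cannot all fit in the available space-time.

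**Step 1: One bundle.** Given a base point and a direction $\alpha$, take horizontal coordinates $(X,Y)$ centered at the base, with the $X$ axis along $\mathbf e_\alpha$. The associated *bundle* has $n^2$ members, indexed by integers $0\le a,b<n$. Member $(a,b)$ is the evasive trajectory that starts at time $0$ at $(X,Y)=(0,an)$, at the altitude of the base, with track slope $bn/L$.

Over arc length $3L$, its heading differs from $\alpha$ by at most $n^2/L+3L/r\le1/10$. So over $0\le X\le2L$ this part of its track is a graph $Y=f_{ab}(X)$ with $|f_{ab}''|\le2/r$. By (8),

$$|f_{ab}'-bn/L|\le\frac n{25L},\qquad|f_{ab}-an-bnX/L|\le\frac n{25}. \tag{9}$$

Consider the strips

$$T_{ab}=\{(X,Y):L\le X\le2L,\ |Y-f_{ab}(X)|\le1/8\},$$

each of area $L/4$. Suppose $T_{ab}$ meets $T_{a'b'}$, and put $d=|b-b'|$. By (9), $|a-a'+(b-b')X/L|<1$ for some $X\in[L,2L]$, so $|a-a'|\le2d$. If $d=0$, the two members coincide.

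If $d\ge1$, there are at most $5d$ choices of $a'$ for each $b'$. The derivative of $f_{ab}-f_{a'b'}$ has constant sign and magnitude at least $dn/(2L)$, so the overlap has area at most $L/(4dn)$. Consequently,

$$\sum_{a',b'}|T_{ab}\cap T_{a'b'}|\le\frac L4+n\cdot\frac{5L}{4n}=\frac{3L}2.$$

As in [14], the Cauchy–Schwarz inequality applied to the sum of the indicator functions gives

$$\Big|\bigcup_{a,b}T_{ab}\Big|\ge\frac{(n^2L/4)^2}{n^2\cdot3L/2}=\frac{n^2L}{24}.$$

Let $J=[L/(2v_{\max}),\,4L]$. Let $E$ be the set of $(t,q)\in J\times\mathbb R^3$ such that $q$ is at distance less than $1/2$ from some member at time $t$. Each point in the union of the strips is horizontally within $1/8$ of some member at a time $t_*\in[L/v_{\max},3L]$. Above that point, $E$ contains all times within $1/(8V)$ of $t_*$ and all altitudes within $1/8$ of the member's altitude at $t_*$. By Fubini's theorem,

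$$|E|\ge\frac{n^2L}{384V}. \tag{10}$$

**Step 2: Many disjoint bundles.** Take all bases in $3n^2\mathbb Z^3\cap[0,L]^3$ and all directions in $(Bn^2/L)\mathbb Z\cap[0,1]$, where $B$ is a constant fixed below. This gives at least $L^4/(27Bn^8)$ bundles.

Members with different bases start at least $n^2\ge R$ apart. By hypothesis they stay at least $1$ apart, so the corresponding sets $E$ are disjoint.

Now consider one base. At a time in $J$, a member has flown an arc length $l\in[L/(2v_{\max}),4v_{\max}L]$. By (2) and (8), its horizontal position relative to the base differs from $l\mathbf e_\alpha$ by at most

$$n^2+ln^2/L+l^2/(2r)\le C_1n^2.$$

For two different directions and any two such arc lengths,

$$\|l\mathbf e_\alpha-l'\mathbf e_{\alpha'}\|\ge l\sin|\alpha-\alpha'|\ge\frac{Bn^2}{4v_{\max}}.$$

Taking $B=4v_{\max}(2C_1+1)$ makes these sets $E$ disjoint as well.

**Step 3: Volume.** All the sets $E$ lie in a space-time box of volume at most $C_2L^4$. By (10),

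$$\frac{L^4}{27Bn^8}\cdot\frac{n^2L}{384V}\le C_2L^4.$$

This bounds $A=L/n^6$ by a constant independent of $A$. Choosing $A$ larger gives a contradiction. Hence (8) fails, and $r<100A^2n^{11}=O(R^{11/2})$. ∎

The last result treats a narrower class of maneuvers and then all controllers.

**Proposition 3.**

*(a) If $\Gamma$ commutes with horizontal translations and has range $R$, then $R\ge c\,r^{1/3}D_s^{2/3}$.*

*(b) Suppose that every finite fleet with initial pairwise distances at least $R$ admits inputs that keep all pairwise distances at least $D_s$ forever. Then $R\ge c\,r^{1/6}D_s^{5/6}$.*

*Proof.* (a) Put $L=\sqrt{rR}\ge1$ and $B=2(v_{\max}^2+1)$. Consider starts at time $0$ with altitudes in $R\mathbb Z\cap[0,L]$ and headings in $(BR/L)\mathbb Z\cap[0,1]$. There are at least $L^2/(BR^2)$ combinations. By (2), different headings give horizontal displacements at time $L$ that differ by at least $BR/2-v_{\max}^2R=R$.

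Given two combinations, translate their trajectories horizontally so that they lie on one vertical line at time $L$. They then start at least $R$ apart, so their altitudes at time $L$ differ by at least $1$. All these altitudes lie in an interval of length $O(L)$. Thus $L^2/R^2=O(L)$, which gives $r=O(R^3)$.

(b) Put $L=\sqrt r\ge1$. Place at least $(L/R)^3$ vehicles on a grid of spacing $R$ in $[L,2L]^3$, each heading toward the vertical axis. Whatever its inputs, (2) shows that vehicle $i$ is within $9/2$ of the axis at some time $t_i\le3L$. If the fleet is safe, the sets

$$\{(t,q):t_i\le t\le t_i+1,\ \|q-p_i(t)\|<1/2\}$$

are disjoint, and each has volume $\pi/6$. They lie within $5+V$ of the axis, at times and altitudes of size $O(L)$. Hence $(L/R)^3=O(L^2)$, which gives $R\ge c\,r^{1/6}$. ∎

Theorems 2 and 3 show that the best range of a shared evading maneuver has order $r^{2/11}D_s^{9/11}$. By part (b), unlimited sensing and communication could reduce the required initial separation by at most a factor $O((r/D_s)^{1/66})$.

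## VI. NUMERICAL EXAMPLE

The simulations in [1] use $v_{\min}=15$ m/s, $v_{\max}=25$ m/s, $\omega_{\max}=13$ deg/s, $\zeta_{\max}=3.9$ m/s and $D_s=5$ m. Thus $r\approx66.1$ m. The following values are evaluations of formulas, not simulation results.

| Maneuver | Range |
|---|---|
| Circling, with the parameters chosen in [5] | 318.4 m |
| Circling at the tightest turn, $4r+D_s$ | 269.4 m |
| Any Lipschitz feedback (Proposition 1) | at least 137.2 m |
| Layers with $M=4$ (Proposition 2) | less than 87.3 m |

With sensor readings every $0.1$ s, Corollary 1 guarantees safety for any number of these vehicles with a sensing radius of 93 m. The constants in Theorem 2 are large, so its advantage over the layer maneuver is asymptotic.

## VII. CONCLUSION

For the kinematic fixed-wing model, a shared evading maneuver keeps any number of safely initialized vehicles separated using one bit of proximity sensing and no messages. With a common clock and coordinate frame, its range can be reduced from order $r$ to order $r^{2/11}D_s^{9/11}$. This is the best order for maneuvers that ignore other vehicles.

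The results have limits. The proximity rule replaces the nominal input entirely when a neighbor is detected, whereas the quadratic program of [1] modifies it minimally. Evasion may continue indefinitely, so arrival at goals is not guaranteed. The proofs use exact motion and direct control of speed and climb rate. Finally, we have not determined whether controllers that react to their neighbors' states can attain the exponent $1/6$.

## APPENDIX

### Choice of the Phases

**Lemma 1.** *For every integer $m\ge5$ there are phases $\beta_b\in[0,1)$ for which (5) holds.*

*Proof.* Choose $\beta_0,\dots,\beta_{m^4-1}$ independently and uniformly from $[0,1)$, and extend them with period $m^4$. For a line in group $g$, write $b=gm^4+j$ with $0\le j<m^4$. Then

$$\ell_{a,b}(X)-Y=m^2(a+\beta_j+j\tau-y),\qquad\tau=Xm^{-12},\quad y=Ym^{-2}-gm^4\tau.$$

Since $m^2>6$, each $j$ contributes at most one line to (5). It contributes only if $\beta_j+j\tau-y$ is within $3m^{-2}$ of an integer.

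Working modulo $1$, round $\tau$ to a multiple of $m^{-6}$ and $y$ to a multiple of $m^{-2}$. This changes $j\tau-y$ by at most $m^{-2}$. It therefore suffices to bound, for each of the $m^8$ rounded pairs, the number $N$ of indices $j$ for which $\beta_j+j\tau-y$ is within $4m^{-2}$ of an integer.

The variable $N$ is binomial with $m^4$ trials and success probability $8m^{-2}$. Hence $\mathbb E[2^N]\le\exp(8m^2)$, and

$$\Pr(N>16m^2)\le\big(\exp(8)/2^{16}\big)^{m^2}<2^{-4m^2}.$$

Since $m^8\,2^{-4m^2}<1$, some choice of phases works for all rounded pairs. ∎

## References

[1] E. Squires, P. Pierpaoli, R. Konda, S. Coogan, and M. Egerstedt, "Composition of Safety Constraints for Fixed-Wing Collision Avoidance Amidst Limited Communications," arXiv:1906.03771.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control Barrier Function Based Quadratic Programs for Safety Critical Systems," *IEEE Transactions on Automatic Control*, Vol. 62, No. 8, 2017.

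[3] T. Gurriet, M. Mote, A. D. Ames, and E. Feron, "An Online Approach to Active Set Invariance," *IEEE Conference on Decision and Control*, 2018.

[4] Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames, "Backup Control Barrier Functions: Formulation and Comparative Study," arXiv:2104.11332.

[5] E. Squires, R. Konda, P. Pierpaoli, S. Coogan, and M. Egerstedt, "Safety With Limited Range Sensing Constraints for Fixed Wing Aircraft," arXiv:2010.10883.

[6] L. Pallottino, V. G. Scordio, A. Bicchi, and E. Frazzoli, "Decentralized Cooperative Policy for Conflict Resolution in Multivehicle Systems," *IEEE Transactions on Robotics*, Vol. 23, No. 6, 2007.

[7] T. M. Vielmetti, D. R. Agrawal, and D. Panagou, "R3R: Decentralized Multi-Agent Collision Avoidance with Infinite-Horizon Safety," arXiv:2510.06436.

[8] M. Studt and G. Schildbach, "Provably Safe Decentralized Contingency MPC under State-Only Information and Limited Sensing for Nonlinear Multi-agent Systems," arXiv:2608.30874.

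[9] J. Hoekstra, J. Maas, M. Tra, and E. Sunil, "How Do Layered Airspace Design Parameters Affect Airspace Capacity and Safety?," *International Conference on Research in Air Transportation*, 2016.

[10] X. Chen, M. Li, X. Lin, Y. Yin, and F. He, "Rhythmic Control of Automated Traffic, Part I: Concept and Properties at Isolated Intersections," arXiv:2010.04322.

[11] C. Tomlin, G. J. Pappas, and S. Sastry, "Conflict Resolution for Air Traffic Management: A Study in Multiagent Hybrid Systems," *IEEE Transactions on Automatic Control*, Vol. 43, No. 4, 1998.

[12] E. D. Sontag, "Stability and Stabilization: Discontinuities and the Effect of Disturbances," arXiv:math/9902026.

[13] M. de Sa and A. D. Ames, "Topological Obstructions to the Existence of Control Barrier Functions," arXiv:2603.18422.

[14] A. Córdoba, "The Kakeya Maximal Function and the Spherical Summation Multipliers," *American Journal of Mathematics*, Vol. 99, No. 1, 1977.
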